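# A Log Too Many? Action Sets That Admit $\sqrt T$ Regret in Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for adversarial linear bandits typically charge for the entropy of the action set, which grows with the horizon $T$ when the set is infinite. We ask when this charge is necessary for sets of unit vectors. Against an oblivious environment, the minimax regret of every closed subset of the circle is of order $\sqrt{T(1+h_T)}$, where $h_T$ is the height of the tallest Cantor-like configuration it contains at resolution $T^{-1/4}$. The same formula holds in every fixed dimension if the agent may play unit vectors outside the set. Against an adaptive environment, in every fixed dimension, $h_T$ is replaced by the metric entropy. The two rates can differ by an unbounded factor. As a consequence, no choice of information measure makes the worst-case information ratio analysis tight for oblivious environments.

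## 1 Introduction

This paper concerns linear bandits whose reward vectors are chosen adversarially. In each round an agent selects a unit vector from a set $\mathcal A$ and sees only the reward of that vector. It aims to do nearly as well as the best fixed element of $\mathcal A$.

The standard solution runs exponential weights on a net of $\mathcal A$ with $N$ points, and has regret $O(\sqrt{dT\log N})$ in dimension $d$ [8]. When $\mathcal A$ is infinite, $N$ grows with $T$, while the classical lower bounds are of order $\sqrt T$. For which sets is the extra factor real?

Devraj, Van Roy and Xu [11] examined a similar factor for multi-armed bandits. They observed that the usual analysis charges the worst-case information ratio in every round, although the ratio may be that large only briefly. They also proved that an analysis of this kind, based on Shannon entropy, cannot remove the factor.

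We take from their work the question of whether the worst case can be *sustained over time*. An adaptive environment can sustain it until the agent has paid for the full entropy. An oblivious environment can impose a cost only at scales where $\mathcal A$ splits into two comparably rich parts. This leads to three results.

(i) For oblivious environments, we determine the minimax regret of every closed subset of the circle up to constants. In particular, we identify exactly which sets admit $O(\sqrt T)$ regret, and these include infinite sets. The result extends to all dimensions when the agent may play any unit vector.

(ii) For adaptive environments, we determine the minimax regret of every closed set of unit vectors in every dimension. Only finite sets admit $O(\sqrt T)$ regret.

(iii) We exhibit sets on which every worst-case information ratio bound, whatever its potential function, exceeds the oblivious minimax regret by an arbitrarily large factor.

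One case is not fully resolved. For $d\ge3$, an oblivious environment and play restricted to $\mathcal A$, our bounds can differ by a factor $O(\sqrt{\log\log T})$.

### Literature Review

Regret of order $\sqrt T$, up to logarithms, was obtained for adversarial linear bandits in [10, 1]. Bubeck, Cesa-Bianchi and Kakade [8] proved the entropy bound above, as well as $O(\sqrt{dT\log T})$ for the Euclidean ball. Shamir [19] showed that the dependence on $d$ is sensitive to the geometry of the set. Recent work gives sharp rates for particular finite families [5]. For convex bandits on an interval, Gao and Gao obtained the adversarial rate $\Theta(\sqrt{T\log T})$, as reported in [13]. Our lower bound has the same order on the full sphere, and we claim no novelty for that special case. We know of no earlier characterization of the sets that admit $O(\sqrt T)$ regret.

The information ratio is due to Russo and Van Roy [18], and general potentials were introduced in [14]. Foster et al. [12] relate it to lower bounds for adversarial problems, with a gap that includes the entropy factor studied here.

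Our policy uses three older ideas. Its detector is a version of Page's cumulative sum test [17] that skips observations, as in [6]. Its choice of default action combines Littlestone's mistake-bound algorithm [15] with weighted majority [16], as in [3]. Our complexity measure is a metric analogue of Bateman's splitting number [7], whose name we borrow. Spurious logarithms were removed by other methods for multi-armed bandits in [4] and for online classification in [2].

## 2 Problem Formulation

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge2$, and let $\mathcal A\subseteq\mathbb S$ be a closed set with at least two points. In round $t=1,\dots,T$, the environment selects $\theta_t$ with Euclidean norm $|\theta_t|\le1$. Simultaneously, the agent selects $A_t\in\mathcal P$, and it then observes $\langle\theta_t,A_t\rangle$. In the *standard game* $\mathcal P=\mathcal A$. In the *unrestricted game* $\mathcal P=\mathbb S$.

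### 2.1 Policy and Minimax Regret

A policy may randomize and may depend on $T$. Its regret is
$$\max_{x\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle\theta_t,x-A_t\rangle .$$
An *oblivious* environment fixes the sequence $(\theta_t)$ in advance. An *adaptive* environment draws $\theta_t$ from a law that may depend on all earlier rounds. We denote the minimax values by $\mathrm{Regret}^{\rm obl}(T)$ and $\mathrm{Regret}^{\rm ad}(T)$. In both cases the maximum over $x$ stays outside the expectation.

### 2.2 Notations and Definitions

Fix $\delta\ge0$. A *$\delta$-Cantor set of height $0$* is a single point. A *$\delta$-Cantor set of height $h+1$* is the union of two disjoint $\delta$-Cantor sets $V_0,V_1$ of height $h$ such that
$$\operatorname{dist}(V_0,V_1)\ge\max\{\delta,\ 8\operatorname{diam}V_0,\ 8\operatorname{diam}V_1\}.$$
The sets that appear in this recursion are its *blocks*. The *splitting number* $\operatorname{split}_\delta(V)$ is the supremum of the heights of the $\delta$-Cantor subsets of $V$.

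A block of height $l\ge1$ has diameter at least $8^{l-1}\delta$. Keeping one point from each such block shows that
$$\operatorname{split}_{8^l\delta}(V)\ge\operatorname{split}_\delta(V)-l.\tag{1}$$

Let $h_T=\operatorname{split}_{T^{-1/4}}(\mathcal A)$. Let $N_T$ be the largest size of a subset of $\mathcal A$ with pairwise distances at least $T^{-1/4}$. Then $h_T\le\log_2N_T$.

### 2.3 Information Ratio

Suppose the environment depends on a random comparator $X$ with values in a finite set. Let $p_t$ be the posterior of $X$ before round $t$, and let $\mathbb E_t$ denote expectation given the agent's history. For a convex potential $F$ with oscillation $\operatorname{diam}_F$, put
$$\Delta_t=\mathbb E_t\langle\theta_t,X-A_t\rangle,\qquad g_t^F=\mathbb E_tF(p_{t+1})-F(p_t).$$
The gain $g_t^F$ is at least the Bregman gain used in [11, 14]. If $\Delta_t\le\sqrt{\Gamma g_t^F}$ in every round, then Cauchy–Schwarz and telescoping give
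$$\mathbb E\sum_{t=1}^T\Delta_t\le\sqrt{\Gamma\cdot\operatorname{diam}_F\cdot T}.\tag{2}$$

## 3 Splitting Number and Minimax Regret

Our main result concerns oblivious environments.

**Theorem 3.1.** *Consider the standard game with $d=2$, or the unrestricted game with any $d$. For all $T$,*
$$c\sqrt{T(1+h_T)}\le\mathrm{Regret}^{\rm obl}(T)\le C\sqrt{T(1+h_T)},$$
*where $C$ depends only on $d$, and $c>0$ depends only on $d$ and $\operatorname{diam}\mathcal A$. The lower bound also holds for the standard game in every dimension.*

The lower bound is proved in Appendix A and the upper bound in Section 5. For adaptive environments the relevant quantity is the entropy.

**Theorem 3.2.** *In either game and every dimension, there are $c,C>0$ depending only on $d$ and $\mathcal A$ such that, for all $T$,*
$$c\sqrt{T(1+\log N_T)}\le\mathrm{Regret}^{\rm ad}(T)\le C\sqrt{T(1+\log N_T)}.$$

The proof is in Appendices A and D. Since $h_T$ increases to $\operatorname{split}_0(\mathcal A)$ and $N_T$ increases to $|\mathcal A|$, we obtain the following.

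**Corollary 3.3.** *In the settings of Theorem 3.1, $\mathrm{Regret}^{\rm obl}(T)=O(\sqrt T)$ if and only if $\operatorname{split}_0(\mathcal A)<\infty$. In every setting, $\mathrm{Regret}^{\rm ad}(T)=O(\sqrt T)$ if and only if $\mathcal A$ is finite.*

The next result, proved in Appendix B, limits the gap between the two rates.

**Proposition 3.4.** *There is a constant $C$ depending only on $d$ such that $\log N_T\le C\,h_T\log\log(16T)$.*

Adaptivity therefore increases the minimax regret by at most $O(\sqrt{\log\log T})$. Table 1 shows that this factor is attained.

| Angles of $\mathcal A$ on the circle | $h_T$ | $\log N_T$ | Oblivious | Adaptive |
|---|---|---|---|---|
| Finitely many | $1$ | $1$ | $\sqrt T$ | $\sqrt T$ |
| $\{0\}\cup\{2^{-k}:k\ge1\}$ | $1$ | $\log\log T$ | $\sqrt T$ | $\sqrt{T\log\log T}$ |
| $\{0\}\cup\{1/k:k\ge1\}$ | $\log T$ | $\log T$ | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ |

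*Table 1: Orders of growth as $T\to\infty$.*

For the last row, put $\delta=T^{-1/4}$. The angles are $\delta$-dense in $[0,\sqrt\delta]$. Recursively keeping the two outer twentieths of this interval yields a $\delta$-Cantor set with height of order $\log(1/\delta)$. The middle row is examined next.

## 4 A Didactic Example

**Example 4.1.** Let $\mathcal A$ consist of the points of the circle with angles $0,\frac12,\frac14,\frac18,\dots$

Here $N_T$ is of order $\log T$, but $\operatorname{split}_0(\mathcal A)=1$. To see this, suppose there were a Cantor subset of height two, with largest angle $a$. The pair containing that point has diameter at least $a/\pi$. Its distance from the other pair is at most $a<8a/\pi$, a contradiction.

By Theorem 3.1, the regret on any finite subset of $\mathcal A$ is at most $C\sqrt T$ with an absolute constant. The same then holds for the Bayesian regret under any prior on reward sequences. One might hope to prove this from (2) with a well-chosen potential, as Tsallis entropy does for multi-armed bandits [14]. This is impossible.

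A *one-round problem* on a finite set $\mathcal X$ consists of a law for $X\in\mathcal X$ and a conditional law for $\theta$ given $X$.

**Theorem 4.2.** *There are $c,N_0>0$, depending only on $d$, with the following property. Let $\mathcal X\subset\mathbb S$ be finite, with $\operatorname{diam}\mathcal X\le1$ and $|\mathcal X|\ge N_0$. Suppose $F$ and $\Gamma$ are such that every one-round problem on $\mathcal X$ admits a randomized action in $\mathbb S$ with $\Delta\le\sqrt{\Gamma g^F}$. Then*
$$\Gamma\cdot\operatorname{diam}_F\ge c\log|\mathcal X|.$$

The proof is in Appendix A. On $K$ points of Example 4.1, every such bound is too large by a factor of order at least $\sqrt{\log K}$. The hard one-round problem depends on the agent's current posterior. An adaptive environment can present it in every round, whereas an oblivious one does not know that posterior.

## 5 Paying Only at the Scales That Split

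By Theorem 4.2, the upper bound of Theorem 3.1 needs an analysis that spans many rounds. We divide time into phases. In each phase the agent has a default action $c$, and it raises an alarm once some other action has gained substantially over $c$. An alarm reveals a few distances from $c$ at which the gain may have occurred. The phase costs little against comparators at those distances, and it is profitable against all others.

For $i\ge0$, define
$$\mathrm{Ann}_i(c)=\{x\in\mathbb S:2^{-i}<|x-c|\le3\cdot2^{-i}\}.$$
A *report* is a set $I$ of at most $42$ nonnegative integers. The pair $(c,I)$ *misses* $x$ if $x\notin\bigcup_{i\in I}\mathrm{Ann}_i(c)$.

The first proposition says how to choose default actions.

**Proposition 5.1.** *There is $C_0\ge1$, depending only on $d$, with the following property. Let $\mathcal X\subseteq\mathbb S$ be nonempty, and suppose that $\delta>0$ or that $\mathcal X$ is finite. In each step, a player names $c\in\mathcal X$ and an opponent returns a report $I$ with $2^{-i}\ge4\delta$ for all $i\in I$. The player can ensure that, at all times and for all $x\in\mathcal X$,*
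$$\#\{\text{steps}\}\le C_0\big(\operatorname{split}_\delta(\mathcal X)+\#\{\text{steps that miss }x\}\big).$$

The second describes a phase.

**Proposition 5.2.** *Let $\mathcal Q$ be a finite subset of the circle, or let $\mathcal Q=\mathbb S$. For $\varepsilon\in(0,1/24]$ and $n\ge1$, there is $M\le C(\varepsilon,d)\sqrt n$ with the following property. For each $c\in\mathcal Q$ and $1\le n'\le n$, there is a procedure that plays in $\mathcal Q$ for $\tau\in[1,n']$ rounds. It either raises an alarm and returns a report $I$, or ends without an alarm at $\tau=n'$. For every fixed sequence $(\theta_t)$ and every $x\in\mathcal Q$,*
$$\mathbb E\sum_{t\le\tau}\langle\theta_t,x-A_t\rangle\le M\Big(12\varepsilon\,\mathbb P(\text{alarm})-\tfrac12\mathbb P(\text{alarm that misses }x)+2\,\mathbb P(\text{no alarm})\Big).$$
*If $\mathcal Q=\mathbb S$, then $2^{-i}\ge2^{-10}n^{-1/4}$ for all $i\in I$.*

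These are proved in Appendices B and C.

**Proof of the upper bound in Theorem 3.1.** In the unrestricted game, take $\mathcal Q=\mathbb S$, $\mathcal X=\mathcal A$ and $\delta=8^{-4}T^{-1/4}$. By (1), $\operatorname{split}_\delta(\mathcal X)\le h_T+4$.

In the standard planar game, put $r=T^{-1/4}$ and cut the circle into equal closed arcs with length in $[r/2,r]$. Let $\mathcal Q=\mathcal X$ consist of the first and last points of $\mathcal A$ in each arc that meets $\mathcal A$, and take $\delta=0$.

Each $x\in\mathcal A$ has a multiple $\lambda x\in\operatorname{conv}\mathcal X$ with $1-r^2/8\le\lambda\le1$. Competing only with $\mathcal X$ therefore costs at most $Tr^2/8=\sqrt T/8$. A set of diameter less than $r$ meets at most $8$ arcs, so it contains at most $16$ points of $\mathcal X$. Hence every block of height $5$ in $\mathcal X$ has diameter at least $r$. Keeping one point from each such block gives $\operatorname{split}_0(\mathcal X)\le h_T+5$.

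In both cases, put $h=\operatorname{split}_\delta(\mathcal X)$. Since regret is at most $2T$, we may assume $T\ge h+1$. Set $n=\lceil T/(h+1)\rceil$ and $\varepsilon=1/(24C_0)$.

The agent runs consecutive phases, with $n'$ equal to the smaller of $n$ and the number of remaining rounds. It chooses $c$ by Proposition 5.1, treating each alarm as one step. The reports satisfy the condition of that proposition.

At most $T/n+1\le h+2$ phases end without an alarm. Fix $x\in\mathcal X$, and let $K$ and $K_x$ count the alarms and the alarms that miss $x$. Apply Proposition 5.2 conditionally at the start of each phase, and use $K\le C_0(h+K_x)$:
$$\mathbb E\sum_{t=1}^T\langle\theta_t,x-A_t\rangle\le M\,\mathbb E\big[12\varepsilon K-\tfrac12K_x+2(h+2)\big]\le M\big(\tfrac52h+4\big).$$
The right side is at most $C\sqrt{T(1+h_T)}$. ∎

## 6 Conclusion

For sets of unit vectors, the entropy factor is necessary against adaptive environments. Against oblivious ones, in the settings of Theorem 3.1, the splitting number takes its place. Our constants are very large, and the policy is meant to establish rates rather than for practical use. Three questions remain.

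(i) Does Theorem 3.1 hold for the standard game when $d\ge3$? Our proof needs a bounded number of playable points that surround each part of the set. On a circle, endpoints serve this purpose.

(ii) What replaces the splitting number for sets that do not lie on a sphere?

(iii) What is the sharp joint dependence on the dimension and the splitting number?

---

# Appendix

## Overview of the Appendix

Appendix A proves both lower bounds and Theorem 4.2. Appendix B proves Propositions 5.1 and 3.4. Appendix C constructs the phase of Proposition 5.2. Appendix D proves the upper bound in Theorem 3.2.

## A Proofs of the Lower Bounds

Throughout this appendix the agent may play any unit vector, so the bounds hold in both games. It suffices to bound the expected regret against a random comparator $X$ in an environment that depends on $X$.

For $|m|\le1/(2d)$, let $Q_m$ be the law on $\mathbb S$ with density $1+d\langle\theta,m\rangle$ relative to the uniform law. Its mean is $m$.

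**Lemma A.1.** *For $a\in\mathbb S$, the relative entropy between the laws of $\langle\theta,a\rangle$ under $Q_m$ and $Q_{m'}$ is at most $2d\langle m-m',a\rangle^2$.*

*Proof.* Let $Y=\langle\theta,a\rangle$. Under the uniform law, $\mathbb E[\theta\mid Y]=Ya$ and $\mathbb EY^2=1/d$. Under $Q_m$, the law of $Y$ therefore has relative density $1+dY\langle m,a\rangle\ge1/2$. The $\chi^2$ divergence, which bounds relative entropy, is at most $2d^2\langle m-m',a\rangle^2\,\mathbb EY^2$. ∎

### A.1 Oblivious Environments

**Proposition A.2.** *Suppose $\mathcal A$ contains a $\delta$-Cantor set of height $h\in[1,T]$. Put $n=\lfloor T/h\rfloor$ and $\eta=\min\{(4dn)^{-1/2},\delta^2/(2d)\}$. Then $\mathrm{Regret}^{\rm obl}(T)\ge\eta nh/50$.*

*Proof.* Draw $X$ uniformly from the Cantor set by making $h$ successive fair choices between blocks. Devote $n$ rounds to each choice, and set $\theta_t=0$ in any leftover rounds.

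Consider a choice between blocks $V_0$ and $V_1$. Fix $c_b\in V_b$ for $b=0,1$, and put $s=|c_0-c_1|\ge\delta$. If $X\in V_b$, draw the $n$ reward vectors independently from $Q_m$ with $m=\eta c_b/s^2$.

Condition on the earlier choices and rounds. Let $\mathbb P_b$ be the law of the agent's actions and observations in these $n$ rounds given $b$, and put $U_b=\mathbb E_b\sum_t|A_t-c_b|^2/s^2$. Since $\langle c_b,a\rangle=1-|a-c_b|^2/2$ and $|X-c_b|\le s/8$, the regret given $b$ is at least $\frac\eta2(U_b-n/64)$.

We claim that $U_0+U_1\ge n/8$. We may assume $U_0\le n/4$. For $a\in\mathbb S$,
$$\langle c_0-c_1,a\rangle^2=\big(\langle c_0-c_1,a-c_0\rangle+s^2/2\big)^2\le2s^2|a-c_0|^2+s^4/2.$$
Lemma A.1 and the chain rule give $D_{\rm KL}(\mathbb P_0\Vert\mathbb P_1)\le2d\eta^2(2U_0+n/2)\le1/2$. By Pinsker's inequality, each round satisfies
$$\mathbb P_0(|A_t-c_0|\ge s/2)+\mathbb P_1(|A_t-c_1|\ge s/2)\ge1/2.$$
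This proves the claim. Each choice thus contributes at least $\frac\eta2(n/16-n/64)\ge\eta n/50$. ∎

**Proof of the lower bound in Theorem 3.1.** Taking $h=1$ and $\delta=\operatorname{diam}\mathcal A$ gives $c\sqrt T$. This suffices when $h_T$ is below any threshold depending only on $d$.

For larger $h_T$, put $l=\lfloor h_T/2\rfloor$ and $h=h_T-l$. By (1), there is a $\delta$-Cantor set of height $h$ with $\delta=8^lT^{-1/4}\ge2(2dh/T)^{1/4}$. Since $\delta\le2$, we have $T\ge2dh$, and so $n\ge T/(2h)$. It follows that $\eta=(4dn)^{-1/2}$, and Proposition A.2 gives $c\sqrt{Th_T}$. ∎

### A.2 Adaptive Environments

**Proposition A.3.** *Let $\mathcal X\subset\mathbb S$ have $N\ge N_0(d)$ points, with pairwise distances in $[T^{-1/4},1]$. Let $X$ be uniform on $\mathcal X$. There is an adaptive environment, depending on $X$, in which every policy satisfies $\mathbb E\sum_t\Delta_t\ge\sqrt{T\log N}/(64d)$.*

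*Proof.* Put $\eta=\sqrt{(\log N)/T}$. Before round $t$, the environment computes the posterior of $X$ from the past actions and observations. Let $m=\mathbb E_tX/|\mathbb E_tX|$. Write $z^\perp=z-\langle z,m\rangle m$ and $v=\mathbb E_t|X^\perp|^2$.

We have $\mathbb E_tX^\perp=0$. Since $\operatorname{diam}\mathcal X\le1$, we also have $\langle X,m\rangle\ge1/2$, and so
$$\mathbb E_t[1-\langle X,m\rangle]=\mathbb E_t\frac{|X^\perp|^2}{1+\langle X,m\rangle}\le\frac{2v}3.\tag{3}$$

While $v\ge4d\eta$, the environment draws $\theta_t$ from $Q_{(\eta/v)(m+X^\perp)}$. From the first time that $v<4d\eta$, it sets $\theta_t=0$. Let $\tau\le T$ be the number of rounds of the first kind.

In such a round, (3) shows that the expected regret of an action $a$ is
$$\frac\eta v\Big(1-\langle m,a\rangle+v-\mathbb E_t[1-\langle X,m\rangle]\Big)\ge\frac\eta3+\frac{\eta|a^\perp|^2}{2v}.$$
By Lemma A.1, the mutual information between $X$ and the reward of $a$ is at most
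$$2d(\eta/v)^2\,\mathbb E_t\langle X^\perp,a\rangle^2\le2d\eta^2|a^\perp|^2/v.$$
Writing $g_t$ for the Shannon information gain, we obtain $\Delta_t\ge\eta/3+g_t/(4d\eta)$. In particular, the information ratio stays at least $1/(3d)$ until time $\tau$. Let $\mathcal I$ be the mutual information between $X$ and the final history. The chain rule gives
$$\mathbb E\sum_t\Delta_t\ge\frac{\eta\,\mathbb E\tau}3+\frac{\mathcal I}{4d\eta}.$$
If $\mathbb P(\tau=T)\ge1/2$, the first term suffices.

Otherwise, consider the event $\tau<T$. By (3), the final posterior has $\mathbb E|X-m|^2<6d\eta$. It therefore gives probability at least $1/2$ to a ball of radius $\sqrt{12d\eta}$. By a volume comparison, this ball contains at most $(1+7\sqrt d\,(\log N)^{1/4})^d\le\sqrt N$ points of $\mathcal X$, provided $N_0$ is large.

The posterior entropy on this event is thus at most $\log2+\frac34\log N$. Hence $\mathcal I\ge\frac12(\frac14\log N-\log2)\ge\frac1{16}\log N$, and the second term suffices. ∎

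**Proof of the lower bound in Theorem 3.2.** The sphere can be covered by sets of diameter at most one whose number depends only on $d$. One of them contains a constant fraction of a packing of size $N_T$. Apply Proposition A.3 if this part has at least $N_0$ points. Otherwise use the bound $c\sqrt T$ from Section A.1. ∎

**Proof of Theorem 4.2.** Take $T$ so large that Proposition A.3 applies to $\mathcal X$. Given the history, each round of that environment is a one-round problem known to the agent. Playing the hypothesized actions gives (2). Comparing the two bounds yields $\Gamma\cdot\operatorname{diam}_F\ge(\log|\mathcal X|)/(64d)^2$. ∎

## B Proofs of Propositions 5.1 and 3.4

We need two lemmas. Assume that $\delta>0$ or that $\mathcal X$ is finite.

**Lemma B.1.** *Every nonempty $V\subseteq\mathcal X$ has a point $c_V$ with the following property. If $U\subseteq V$ is nonempty, and $\operatorname{dist}(c_V,U)$ is positive and at least $\max\{2\delta,32\operatorname{diam}U\}$, then $\operatorname{split}_\delta(U)<\operatorname{split}_\delta(V)$.*

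*Proof.* Among the $\delta$-Cantor subsets of $V$ of maximal height, choose $V_0$ with diameter at most twice the infimum. This is possible because the infimum is either positive or attained. Let $c_V\in V_0$.

Suppose $U$ contains a $\delta$-Cantor set $V_1$ of the same height. Then $\operatorname{diam}V_0\le2\operatorname{diam}U$, so
$$\operatorname{dist}(V_0,V_1)\ge\tfrac12\operatorname{dist}(c_V,U)\ge\max\{\delta,16\operatorname{diam}U\}.$$
Thus $V_0\cup V_1$ has greater height, a contradiction. ∎

**Lemma B.2.** *There is $\kappa>0$, depending only on $d$, such that every finitely supported probability measure $\mu$ on $\mathbb S$ has a support point $c$ satisfying, for every report $I$,*
$$\mu\big\{y:\ |y-c|\notin(2^{-i-1},4\cdot2^{-i})\text{ for all }i\in I\big\}\ge\kappa.$$

*Proof.* Let $K_0=[-2,2)^d$, and let $K_{l+1}$ be a dyadic child of $K_l$ with largest mass. These cubes shrink to a support point $c$, and $\mu(K_{l+1})\ge2^{-d}\mu(K_l)$.

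The excluded region is covered by at most $q=q(d)$ dyadic cubes that do not contain $c$. Each such cube lies in a single shell $K_l\setminus K_{l+1}$. Delete these shells in increasing order of $l$. Just before shell $l$ is deleted, the remaining mass is at least $\mu(K_l)$, and the deletion removes at most $(1-2^{-d})\mu(K_l)$. So mass at least $2^{-dq}$ remains at the end. ∎

**Proof of Proposition 5.1.** The player keeps a finite weighted list of nonempty subsets of $\mathcal X$, starting with $\mathcal X$ at weight one. It places the normalized weight of each listed set $V$ at $c_V$, and names the point $c$ given by Lemma B.2.

On receiving $I$, it covers each $\mathrm{Ann}_i(c)$, $i\in I$, by subsets of that annulus with diameter at most $2^{-i}/64$. At most $q'=q'(d)$ pieces are needed in total. Call $V$ *distant* if $c_V$ lies in the set displayed in Lemma B.2. A distant $V$ of weight $w$ is replaced by:

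- the set $V$ itself, with weight $w/4$;
- each nonempty intersection of $V$ with a piece, with weight $w/(4q')$.

Other entries are unchanged. The total weight is multiplied by at most $1-\kappa/2$.

If $V$ is distant, then $c_V$ is at distance at least $2^{-i-1}$ from $\mathrm{Ann}_i(c)$ for each $i\in I$. By Lemma B.1, each new intersection has a smaller splitting number than $V$.

Fix $x$ and follow an entry that contains it. When this entry is distant, keep $V$ if the step misses $x$. Otherwise move to an intersection containing $x$, which can happen at most $h=\operatorname{split}_\delta(\mathcal X)$ times. After $K$ steps, of which $K_x$ miss $x$,
$$(4q')^{-h}4^{-K_x}\le(1-\kappa/2)^K.$$
Taking logarithms completes the proof. ∎

**Proof of Proposition 3.4.** Let $V\subseteq\mathcal A$ have pairwise distances at least $T^{-1/4}$, so that $\operatorname{split}_0(V)\le h_T$. The set $V\setminus\{c_V\}$ meets $O(\log(2T))$ annuli around $c_V$. By the covering above and Lemma B.1, it is a union of at most $C\log(2T)$ sets with smaller splitting number. Induction gives $|V|\le(1+C\log(2T))^{h_T}$. ∎

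## C Proof of Proposition 5.2

Number the rounds of the phase from $1$, and put
$$L_t=\sum_{s\le t}\theta_s,\qquad R_t=\langle L_t,c\rangle,\qquad G_t(x)=\langle L_t,x-c\rangle.$$
In this appendix, $C$ denotes constants that depend only on $\varepsilon$ and $d$.

### C.1 Rings and Tracks

Every $x\in\mathbb S\setminus\{c\}$ can be written as $x=c+2(u-c)/(1+|u|^2)$ for a unique $u\perp c$. Put $\rho(x)=1+|u|$. Then
$$G_t(x)=\frac{2(\langle L_t,u\rangle-R_t)}{1+|u|^2},\qquad\frac{\rho^2}2\le1+|u|^2\le\rho^2.\tag{4}$$

A *meridian* is the set of points with $u=se$, $s\ge0$, for a fixed unit vector $e\perp c$. Its *ring of index* $i\ge0$ consists of its points in $\mathcal Q$ with $2^i\le\rho<2^{i+1}$. Since $|x-c|=2/\sqrt{1+|u|^2}$, this ring lies in $\mathrm{Ann}_i(c)$.

On each meridian, give the nonempty rings *positions* $p=1,2,\dots$ in increasing order of index. Let $P(k)$ be the number of nonempty rings with index at most $k$. On the circle there are two meridians. When $\mathcal Q=\mathbb S$, every meridian has $p=i+1$.

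Fix an integer $m\ge10$ with $17\cdot2^{-m}\le\varepsilon/4$. At *level* $k\ge0$, a ring is:

- *active* if $p\le2$ or $|p-P(k)|\le m$;
- *critical* if $p\le2$ or $|p-P(k)|\le9$.

The critical rings have at most $42$ distinct indices. Each ring is active over an interval of levels.

We give each ring a net in the coordinate $u$. For finite $\mathcal Q$, cut the range of the ring into intervals of length at most $\varepsilon2^i$, and take the two extreme points of the ring in each. For $\mathcal Q=\mathbb S$, tile $c^\perp$ by cubes of diameter $\varepsilon2^i$, and take the vertices of the cubes that meet $\{|u|\le2^{i+1}\}$. This one net serves all meridians.

In both cases the net has at most $C$ points, all in $\mathcal Q$. Each $u$ in the ring is a convex combination of net points $u'$ with $|u'-u|\le\varepsilon2^i$. For such points,
$$1+|u'|^2\le(1+\sqrt2\varepsilon)^2(1+|u|^2)\le(1+5\varepsilon)(1+|u|^2).\tag{5}$$

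Assign the net points of active rings to $J\le C$ *tracks*, so that each point keeps its track while its ring is active. To do this, reserve tracks for positions $1$ and $2$, and reuse the others according to $p$ modulo $2m+1$. An unused track holds $c$.

### C.2 The Procedure

Put $\alpha=\varepsilon/J$, $\beta=n^{-1/2}$, $H=\lceil H_0\sqrt n\rceil$ and $M=2H/\alpha$. The constant $H_0=H_0(\varepsilon,d)\ge1$ is chosen in Section C.4. Until then, constants $C$ do not depend on it.

The agent maintains an estimate $\widehat R_t$ and nonnegative integer counters $W_1(t),\dots,W_J(t)$, all starting at zero. The level $k_t$ of round $t$ is the least $k\ge0$ with $\max_{s<t}|\widehat R_s|\le4^kM$. Let $y_j(t)$ be the point on track $j$ at that level. Call $j$ *awake* if $W_j(t-1)\ge1$.

Each round independently receives one of the following types.

- **Gauge**, with probability $\varepsilon$. Play $c$ and add $\langle\theta_t,c\rangle/\varepsilon$ to $\widehat R$.
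- **Test $j$**, with probability $\alpha$ for each $j$. Draw a fair sign $\sigma$. Let $a=y_j(t)$ if $\sigma=1$, and $a=c$ otherwise. Let $\xi_j(t)\in\{-1,1\}$ be random with mean $\sigma\langle\theta_t,a\rangle$. If $j$ is awake, play $a$ and generate $\xi_j(t)$ from the reward. Otherwise play $c$.
- **Exploit**, with probability $1-2\varepsilon$. Draw $j$ with probability $\pi_j(t)\propto e^{\beta W_j(t-1)}$. Play $y_j(t)$ if $j$ is awake, and $c$ otherwise.

Set $\xi_j(t)=0$ when the type is not Test $j$. With independent Bernoulli$(\beta)$ coins $B_j(t)$, update
$$W_j(t)=W_j(t-1)+\mathbf 1\{j\text{ awake}\}\,\xi_j(t)+B_j(t).$$
The agent raises an alarm the first time a counter is at least $H$. It then reports the indices of the rings that are critical at level $k_\tau$.

For the analysis, define all these variables up to time $n'$, including the unobserved $\xi_j(t)$. *Because the sequence $(\theta_t)$ is fixed, the variables $\xi_j(t)$ are independent of the coins $B_j(s)$.* This is the step that fails against an adaptive environment.

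### C.3 Three Lemmas

Let $S_j(t)=\sum_{s\le t}\langle\theta_s,y_j(s)-c\rangle$, and define
$$\omega=\max_j\max_{0\le s\le t\le\tau}\big(S_j(t)-S_j(s)\big),\qquad D=1+\max_{t\le n'}|R_t-\widehat R_t|.$$
The first lemma shows that no track gains much more than $M$ without an alarm. It needs no union bound over times or scales.

**Lemma C.1.** *We have $\mathbb E(\omega-M)_+^2\le Cn$ and $\mathbb ED^2\le Cn$.*

*Proof.* Put $Z_j(t)=\sum_{s\le t}\xi_j(s)$. The processes $\widehat R-R$ and $Z_j-\alpha S_j/2$ are martingales with increments bounded by $C$. By Doob's inequality, their maximal absolute values have second moment at most $Cn$. This proves the claim about $D$.

Let $\zeta_j=\max_{s\le t\le\tau}(Z_j(t)-Z_j(s))$. We claim that, for integers $l\ge1$,
$$\mathbb P(\zeta_j\ge H+l)\le(1-\beta)^l.\tag{6}$$
Condition on the whole path of $Z_j$. Let $t$ be the first time at which $Z_j(t)-Z_j(s)=H+l$ for some $s<t$. If there is no such time, the event in (6) cannot occur.

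For $i=1,\dots,l$, let $s_i$ be the last time before $t$ at which $Z_j$ equals $Z_j(s)+i$. These times are distinct and lie in $(s,t)$. Moreover, $Z_j\ge Z_j(s_i)$ on $[s_i,t]$.

If $B_j(s_i)=1$, induction gives $W_j(r)\ge1+Z_j(r)-Z_j(s_i)$ for $r\in[s_i,t]$. Then $W_j(t-1)\ge H+l-i\ge H$, so $\tau<t$ and $\zeta_j<H+l$. The event in (6) therefore requires $l$ specified coins to be zero, which proves the claim.

By (6), $\mathbb E(\zeta_j-H)_+^2\le2/\beta^2=2n$. The lemma now follows from
$$\omega\le\frac2\alpha\max_j\Big(\zeta_j+2\max_t|Z_j(t)-\alpha S_j(t)/2|\Big).\qquad∎$$

The second lemma shows that an alarm earns the agent nearly $M$.

**Lemma C.2.** *We have $\mathbb E\sum_{t\le\tau}\langle\theta_t,A_t-c\rangle\ge(1-2\varepsilon)M\,\mathbb P(\text{alarm})-C\sqrt n$.*

*Proof.* Put $e_j(t)=W_j(t)-W_j(t-1)-B_j(t)$. Its conditional mean given the past is $\frac\alpha2\mathbf 1\{j\text{ awake}\}\langle\theta_t,y_j(t)-c\rangle$. By optional stopping, the left side of the lemma equals
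$$\mathbb E\sum_{t\le\tau}\sum_je_j(t)+\frac{2(1-2\varepsilon)}\alpha\,\mathbb E\sum_{t\le\tau}\sum_j\pi_j(t)e_j(t).$$
The counters are nonnegative, so the first term is at least $-J\beta n=-J\sqrt n$.

The increments of each counter lie in $[-1,2]$. Applying Hoeffding's lemma to the increments of $\beta^{-1}\log\sum_je^{\beta W_j}$ gives
$$\sum_{t\le\tau}\sum_j\pi_j(t)\big(W_j(t)-W_j(t-1)\big)\ge\max_jW_j(\tau)-\frac{\log J}\beta-2\beta n.$$
The coins contribute at most $\beta n$ to this sum in expectation. Finally, $\max_jW_j(\tau)\ge H\,\mathbf 1\{\text{alarm}\}$ and $2H/\alpha=M$. ∎

The third lemma is deterministic. Put $\bar\omega=(1+5\varepsilon)\omega$ and $\Omega=\bar\omega+M+D$.

**Lemma C.3.** *For every $x\in\mathcal Q\setminus\{c\}$:*

*(i) If the ring of $x$ is critical at level $k_\tau$, then $G_\tau(x)\le\bar\omega+\varepsilon\Omega/4$.*

*(ii) If it is not critical and $\Omega\le4M$, then $G_\tau(x)\le M/2$.*

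*(iii) In all cases, $G_\tau(x)\le432\,\Omega^2/M$.*

*Proof.* Work on a meridian through $x$, with direction $e$, and put $b_t=\langle L_t,e\rangle$. All times below are at most $\tau$. We use two facts.

First, the numerator in (4) is affine in $u$. By (5), if the ring of $y$ is active in rounds $s+1,\dots,t$, then
$$G_t(y)-G_s(y)\le\bar\omega.\tag{7}$$
Second, if $k_t\le k$, then $|R_s|\le4^k(M+D)$ for all $s\le t$.

*Step 1: rings that the level has not reached.* Suppose $y$ has position $P(k_t)+j$ with $j\ge1$. We show that
$$G_t(y)\le17\cdot2^{1-j}\,\Omega.\tag{8}$$

Divide rounds $1,\dots,t$ into maximal intervals on which $P(k_s)$ is constant. On one such interval, take a point $y'$ of the ring in position $P(k_s)+1$. This ring is active, and its index $i'\ge1$ exceeds every level in the interval.

Write $\rho'=\rho(y')\ge2^{i'}$, and let $\Delta b,\Delta R$ be the increments over the interval. By (4) and (7),
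$$(\rho'-1)\Delta b\le\tfrac12\rho'^2\bar\omega+\Delta R\le\tfrac12\rho'^2\bar\omega+2\cdot4^{i'-1}(M+D)\le\tfrac12\rho'^2\Omega.$$
Since $\rho'\ge2$, we get $\Delta b\le\rho'\Omega\le2^{i'+1}\Omega$.

Let $i_1$ be the index of position $P(k_t)+1$. Different intervals have different indices $i'\le i_1$, so $b_t\le2^{i_1+2}\Omega$. Also $|R_t|\le4^{i_1-1}\Omega$. By (4),
$$G_t(y)\le16\,\Omega\,\frac{2^{i_1}}{\rho(y)}+\Omega\,\frac{4^{i_1}}{\rho(y)^2}.$$
Since $\rho(y)\ge2^{i_1+j-1}$, this proves (8).

*Step 2: active rings.* Suppose the ring of $y$ is active in round $t$. Either it has been active from the start, or (8) holds with $j\ge m+1$ in the round before its activation. Together with (7), this gives
$$G_t(y)\le\bar\omega+17\cdot2^{-m}\Omega\le\bar\omega+\varepsilon\Omega/4\le2\Omega.\tag{9}$$
This proves (i).

*Step 3: rings that the level has passed.* Let $k=k_\tau$, and suppose $x$ has position $p$ with $3\le p\le P(k)-10$. Take $y_0$ in position $1$ and $y_1$ in position $P(k)$. Write $\rho,\rho_0,\rho_1$ for the values of $\rho(\cdot)$ at $x,y_0,y_1$. Then
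$$\rho_0\le\rho/2,\qquad2\rho\le\rho_1<2^{k+1},\qquad z:=2^k/\rho>2^9.$$

Let $L$ be any vector with $\langle L,y_0-c\rangle\le2\Omega$ and $\langle L,y_1-c\rangle\le2\Omega$. Define the affine functions
$$f(r)=\langle L,e\rangle(r-1)-\langle L,c\rangle,\qquad\ell(r)=\Omega\big((\rho_0+\rho_1)r-\rho_0\rho_1\big).$$
By (4), $\ell-f$ is nonnegative at $\rho_0$ and $\rho_1$, and hence on $[\rho/2,2\rho]$. Its slope is therefore at most $2(\ell-f)(\rho)/\rho$ in absolute value. This gives $|(\ell-f)(1)|\le3(\ell-f)(\rho)$.

Both $\ell(\rho)$ and $|\ell(1)|$ are at most $\Omega\rho\rho_1$, and $f(1)=-\langle L,c\rangle$. Rearranging,
$$f(\rho)\le\tfrac43\Omega\rho\rho_1-\tfrac13|\langle L,c\rangle|.\tag{10}$$

Let $s+1$ be the first round at level $k$. Since $k\ge1$, we have $|R_s|\ge4^{k-1}M-D$. The vector $L_\tau-L_s$ satisfies the hypothesis on $L$ by (7). So does $L_s$: in round $s$, each of $y_0,y_1$ is either active, so that (9) applies, or not yet active, so that (8) applies with $j>m$.

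Add (10) for these two vectors. With $u$ the coordinate of $x$,
$$\langle L_\tau,u\rangle-R_\tau\le\tfrac83\Omega\rho\rho_1-\tfrac13(4^{k-1}M-D)\le\rho^2\big(6\Omega z-Mz^2/12\big).$$
By (4), $G_\tau(x)\le4(6\Omega z-Mz^2/12)_+\le432\,\Omega^2/M$. If $\Omega\le4M$, then $z>2^9>72\,\Omega/M$, so $G_\tau(x)\le0$.

*Step 4: conclusion.* A noncritical ring is covered either by Step 3 or by (8) with $j\ge10$. In the latter case $G_\tau(x)\le17\,\Omega/512$. This proves (ii). Since $\Omega\ge M$, the bounds in all three cases imply (iii). ∎

### C.4 Completing the Proof

Let $\Xi=(\omega-M)_++D$. By Lemma C.1, $\mathbb E\,\Xi^2\le Cn$.

If $\Xi\le\varepsilon M$, then $\bar\omega\le(1+7\varepsilon)M$ and $\Omega\le4M$. If an alarm misses $x\ne c$, then the ring of $x$ is not critical. Parts (i) and (ii) of Lemma C.3 therefore give
$$G_\tau(x)\le(1+8\varepsilon)M-\tfrac M2\,\mathbf 1\{\text{alarm that misses }x\}.$$
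The right side is positive, so this also holds for $x=c$.

If $\Xi>\varepsilon M$, then $\Omega\le5\Xi/\varepsilon$. By part (iii), this event contributes at most $Cn/M$ to $\mathbb EG_\tau(x)$.

Choose $H_0$ so large that both $Cn/M$ and the term $C\sqrt n$ in Lemma C.2 are at most $\varepsilon M$. Subtracting the bound of Lemma C.2 from the bound on $\mathbb EG_\tau(x)$, the regret of the phase is at most
$$M\Big(1+10\varepsilon-(1-2\varepsilon)\,\mathbb P(\text{alarm})-\tfrac12\mathbb P(\text{alarm that misses }x)\Big).$$
This implies the stated inequality, because $1+10\varepsilon\le2$.

Finally, $|\widehat R_t|\le n/\varepsilon\le M\sqrt n$, so $2^{k_\tau}\le2n^{1/4}$. When $\mathcal Q=\mathbb S$, every critical index satisfies $i\le k_\tau+9$. Hence $2^{-i}\ge2^{-10}n^{-1/4}$. ∎

## D Proof of the Upper Bound in Theorem 3.2

We use the exponential weights method of [10, 8], with gradient ascent inside each cell to reach the resolution $T^{-1/4}$.

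Work in the linear span of $\mathcal A$. Fix a law $\nu$ on $\mathcal A$ with $\mathbb E_\nu aa^\top\succeq\lambda I$ for some $\lambda>0$. A maximal packing gives a cover of $\mathcal A$ by $N=N_T$ closed subsets $V_i$ of diameter at most $2T^{-1/4}$. Put $\eta=\sqrt{(1+\log N)/T}$ and $\gamma=\eta/\lambda$. We may assume $\gamma\le1/2$, since otherwise the bound $2T$ suffices.

Expert $i$ maintains a point $z_{t,i}\in\operatorname{conv}V_i$ and a weight $w_{t,i}$, with $\sum_iw_{t,i}=1$. With probability $\gamma$, the agent samples from $\nu$. Otherwise it draws $i\sim w_t$ and plays a random point of $V_i$ with mean $z_{t,i}$.

Let $\Sigma_t$ be the conditional second moment matrix of $A_t$, and put $\hat\theta_t=\Sigma_t^{-1}A_t\langle\theta_t,A_t\rangle$. Given the past and $\theta_t$, this estimate is unbiased and has second moment matrix at most $\Sigma_t^{-1}$. Moreover,
$$\Sigma_t\succeq\eta I,\qquad\Sigma_t\succeq\tfrac12\sum_iw_{t,i}z_{t,i}z_{t,i}^\top.$$
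Consequently,
$$|\hat\theta_t|\le1/\eta,\qquad\mathbb E|\hat\theta_t|^2\le d/\eta,\qquad\mathbb E\sum_iw_{t,i}\langle\hat\theta_t,z_{t,i}\rangle^2\le2d.$$

Update the weights by exponential weighting at rate $\eta$, from a uniform start. Update each $z_{t,i}$ by projected gradient ascent with step $\eta^2$. For $x\in V_i$, the standard bounds for these two methods [9, 20] give
$$\mathbb E\sum_t\Big\langle\theta_t,z_{t,i}-\sum_jw_{t,j}z_{t,j}\Big\rangle\le\frac{\log N}\eta+2d\eta T,$$
$$\mathbb E\sum_t\langle\theta_t,x-z_{t,i}\rangle\le\frac{2T^{-1/2}}{\eta^2}+\frac{d\eta T}2.$$
Sampling from $\nu$ adds at most $2\gamma T$. Since $T^{-1/2}\le\eta$, the total is $O\big((d+1/\lambda)\sqrt{T(1+\log N_T)}\big)$. ∎
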